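\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\vcdim}{VC-dim}
\DeclareMathOperator{\gnn}{GNN}
\DeclareMathOperator{\hist}{hist}
\DeclareMathOperator{\re}{Re}
\newcommand{\mset}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\wlone}{$1$-\textsf{WL}}
\newcommand{\VP}{\mathsf{VP}}
\newcommand{\VNP}{\mathsf{VNP}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
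\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The VC dimension of small GNNs on graphs of bounded order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) of width one with a single parameter can match the Weisfeiler--Leman test (\wlone{}), and they can have infinite VC dimension on graphs of unbounded order. We determine their VC dimension exactly for periodic analytic activation functions. With one parameter, shared by all layers and by a two-step readout, such a GNN shatters \emph{every} finite set of graphs that \wlone{} tells apart in as many rounds as the GNN has layers. Its VC dimension therefore equals that of all GNNs of the same depth, on every class of graphs. On graphs of order $n$ it is $(1+o(1))2^{\binom n2}/n!$ at depth three, where the previous lower bound was $\Omega(\log n)$. For the sine, a parameter of polynomial bitlength fits any sample. We also bound the VC dimension of sigmoid GNNs from below in terms of Newton polygons. It follows that the $O(\log n)$ bound for piecewise linear GNNs fails for the sigmoid, and that any bound subpolynomial in $n$ and polynomial in the depth would imply $\VP\ne\VNP$.
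\end{abstract}

\section{Introduction}
Graph neural networks (GNNs) classify graphs by repeatedly passing messages along edges. The same weights are used at every vertex, so a network with very few parameters can be applied to graphs of any size. It is natural to ask what such a small network can express, and how well it generalizes.

Expressivity is well understood. No GNN separates more graphs than the Weisfeiler--Leman test (\wlone{}), and sufficiently wide GNNs attain this limit \citep{morris19,xu19}. With an analytic non-polynomial activation function, width one is enough \citep{amir23}, and so is a single parameter \citep{bravo24}.

Generalization is commonly measured by the VC dimension. \citet{morris23} showed that GNNs of unrestricted width have VC dimension equal to the number of graphs that \wlone{} tells apart. For graphs of order $n$ this number is $2^{\Theta(n^2)}$. The known bounds for a fixed architecture are far smaller: $O(\log n)$ for piecewise linear activations \citep{morris23}, and $O(n^2)$ for the sigmoid and other Pfaffian activations \citep{scarselli18,dinverno24}. \citet{dinverno24} suggest that the difference between these two bounds reflects the available techniques.

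\citet{dg24} asked how the VC dimension of the one-parameter GNNs of \citet{bravo24} compares with that of larger GNNs. Using the sine, they showed that it is infinite on graphs of unbounded order. Their construction shatters $b$ graphs of order $4^{b+1}+2$. On graphs of order $n$ it thus leaves the whole range between $\Omega(\log n)$ and $2^{\Theta(n^2)}$ open. We show that the answer is the top of this range.

\smallskip\noindent
The paper makes the following contributions.
\begin{itemize}
\item For every non-constant periodic analytic activation function, one-parameter GNNs of width one with a two-step readout have the same VC dimension as the class of all GNNs of their depth, on every class of graphs. We prove a corresponding result for the architecture of \citet{dg24}, whose readout is a plain sum. With six layers it shatters almost all graphs of order $n$.
\item For the sine, a parameter of polynomial bitlength fits any sample. Its magnitude has to be exponential in the size of the sample, once the sample is large compared with $n$ and the depth.
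\item Sigmoid GNNs of fixed size do not obey an $O(\log n)$ bound. This uses the recent disproof of the $\tau$-conjecture for Newton polygons. Moreover, a bound subpolynomial in $n$ and polynomial in the depth would separate $\VP$ from $\VNP$. We do not determine the true growth rate for the sigmoid.
\end{itemize}

\section{Preliminaries}
We write $\Nb=\{0,1,\dots\}$ and $[m]=\{1,\dots,m\}$. Multisets are written $\mset{\dots}$, and $\iu$ is the imaginary unit.

\subsection{Graphs}
Graphs are finite, nonempty, simple and undirected, with labels $\ell\colon V(G)\to\Nb$. A graph is \emph{unlabelled} if all labels are $0$. The set of neighbors of $v$ is $N(v)$. We write $\Gc_n$ for the unlabelled graphs of order at most $n$. We write $\Gc_n^{\Rb}$ for the graphs of order at most $n$ whose vertices carry feature vectors in $\Rb^3$ in place of labels.

\subsection{Graph neural networks}
A GNN of depth $L$ starts from embeddings that depend only on the labels. In each of $L$ layers, it updates the embedding of a vertex from its previous embedding and the multiset of embeddings of its neighbors. A readout then maps the multiset of final embeddings to a real number. It is a \emph{sum readout} if it has the form $\sum_v\rho(\bh_v^{(L)})$.

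The \emph{one-parameter GNN} with activation function $a$ and parameter $\gamma\in\Rb$ computes
\begin{equation}\label{eq:gnn}
h_v^{(t)}=a\Bigl(\gamma h_v^{(t-1)}+\kappa\gamma\sum_{u\in N(v)}h_u^{(t-1)}\Bigr),\qquad t\in[L].
\end{equation}
On classes of unlabelled graphs we take $h_v^{(0)}=1$ and $\kappa=1$, as in \citet{bravo24} and \citet{dg24}. On classes of labelled graphs we take $h_v^{(0)}=a(\gamma(1+\ell(v)))$ and $\kappa=2$. We consider two readouts:
\[
\xi_\gamma(G)=\sum_{v\in V(G)}h_v^{(L)}
\qquad\text{and}\qquad
\zeta_\gamma(G)=a\bigl(\gamma\, a(\gamma\,\xi_\gamma(G))\bigr).
\]
The resulting classes are $\Sc_{a,L}=\{\xi_\gamma\mid\gamma\in\Rb\}$, with sum readout, and $\Tc_{a,L}=\{\zeta_\gamma\mid\gamma\in\Rb\}$, with \emph{two-step readout}. Rescaling the argument of $a$ does not change these classes. In particular, we may assume that a periodic $a$ has period $2\pi$.

Let $\sigma(x)=1/(1+e^{-x})$. The class $\gnn_\sigma(d,L)$ acts on $\Gc_n^\Rb$, with the given features as initial embeddings. It has $L$ layers
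\[
\bh_v^{(t)}=\sigma\Bigl(W_1^{(t)}\bh_v^{(t-1)}+W_2^{(t)}\sum_{u\in N(v)}\bh_u^{(t-1)}+\mathbf b^{(t)}\Bigr)\in\Rb^d
\]
and the readout $\sum_v\ip{\mathbf w}{\bh_v^{(L)}}$. All weights are arbitrary real numbers.

\subsection{The Weisfeiler--Leman algorithm}
The colors computed by \wlone{} are
\[
c_0(v)=\ell(v),\qquad c_t(v)=\bigl(c_{t-1}(v),\mset{c_{t-1}(u)\mid u\in N(v)}\bigr).
\]
The \emph{histogram} $\hist_t(G)$ is the vector that counts the vertices of $G$ of each color in round $t$. Since $c_t$ determines $c_{t-1}$, two graphs are distinguished within $t$ rounds exactly when their round-$t$ histograms differ. For a class $\Xc$ of graphs, put
\[
m_L(\Xc)=\bigl|\{\hist_L(G)\mid G\in\Xc\}\bigr|,\qquad
r_L(\Xc)=\dim\operatorname{span}\{\hist_L(G)\mid G\in\Xc\}.
\]
Both numbers may be infinite.

\subsection{VC dimension}
Fix a threshold. A real-valued function classifies a graph as positive if its value is at least the threshold. A class $\Cc$ of functions \emph{shatters} a set of graphs if it produces every classification of that set. We write $\vcdim_\Xc(\Cc)$ for the supremum of the sizes of the finite shattered subsets of $\Xc$. For $\Tc_{a,L}$ the threshold is any fixed number strictly between $\inf a$ and $\sup a$. In all other cases it is $0$.

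In every GNN, $\bh_v^{(t)}$ is a function of $c_t(v)$. Hence a class $\Cc$ of GNNs of depth $L$ satisfies
\begin{equation}\label{eq:upper}
\vcdim_\Xc(\Cc)\le m_L(\Xc),\qquad\text{and}\qquad \vcdim_\Xc(\Cc)\le r_L(\Xc)\ \text{ for sum readouts}.
\end{equation}
For the second bound, note that the output is linear in $\hist_L(G)$. If $\sum_i\lambda_i\hist_L(G_i)=0$ with some $\lambda_i<0$, then no such output is nonnegative on exactly those $G_i$ with $\lambda_i\geq 0$.

\section{Formal statement of previous and new results}
We first recall what is known about wide GNNs, about fixed architectures, and about the one-parameter GNN.

\begin{theorem}[\citealp{morris23}]\label{th:wide}
On graphs of order at most $n$ with Boolean features of fixed dimension, sufficiently wide GNNs of depth $L$ attain the first bound in \eqref{eq:upper}.
\end{theorem}

\begin{theorem}[\citealp{morris23,dinverno24}]\label{th:fixed}
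For fixed $d$ and $L$, the VC dimension of $\gnn_\sigma(d,L)$ on $\Gc_n^\Rb$ is $O(n^2)$. If $\sigma$ is replaced by a fixed piecewise linear function, it is $O(\log n)$.
\end{theorem}

\begin{theorem}[\citealp{dg24}]
With threshold $2/3$, the class $\Sc_{\sin,1}$ shatters $\Omega(\log n)$ graphs in $\Gc_n$.
\end{theorem}

Our main result shows that width one and a single parameter suffice in Theorem~\ref{th:wide}.

\begin{theorem}\label{th:main}
Let $a\colon\Rb\to\Rb$ be non-constant, periodic and analytic, and let $L\ge1$. Let $G_1,\dots,G_m$ have distinct round-$L$ histograms. For all $y_1,\dots,y_m\in a(\Rb)$ and $\varepsilon\in(0,1]$ there is $\gamma>0$ such that $|\zeta_\gamma(G_i)-y_i|\le\varepsilon$ for all $i$. Consequently, for every class $\Xc$ of graphs,
\[
\vcdim_\Xc(\Tc_{a,L})=m_L(\Xc).
\]
If $a=\sin$ and $G_1,\dots,G_m\in\Gc_n$, put $b=m^2\log(2m/\varepsilon)+nL\log(2mn)$. Then $\gamma$ can be taken to be a dyadic rational with $\gamma\le 2^{O(b)}$ and bitlength $O(Lb)$.
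\end{theorem}

With a sum readout, the one-parameter GNN attains the second bound in \eqref{eq:upper}, up to one layer.

\begin{theorem}\label{th:sum}
For every class $\Xc$ of graphs and every $L\ge2$,
\[
r_{L-1}(\Xc)\le\vcdim_\Xc(\Sc_{\sin,L})\le r_L(\Xc).
\]
If all graphs in $\Xc$ have order at most $n$ and $L\ge2n$, the three numbers are equal.
\end{theorem}

\begin{corollary}\label{cor:all}
Let $a$ be as in Theorem~\ref{th:main}. On $\Gc_n$, the classes $\Tc_{a,3}$ and $\Sc_{\sin,6}$ both have VC dimension $(1+o(1))\,2^{\binom n2}/n!$. That is, each shatters a set containing almost all isomorphism types.
\end{corollary}

Large values of the parameter cannot be avoided.

\begin{proposition}\label{prop:bounded}
Let $B\ge1$. Restricted to $|\gamma|\le B$, the classes $\Sc_{\sin,L}$ and $\Tc_{\sin,L}$ have VC dimension $O(L\log B+n^2L^2)$ on $\Gc_n$.
\end{proposition}

Nor can ``periodic'' be weakened to ``non-polynomial''. For $a=\sigma$ and $\gamma>0$, all values in \eqref{eq:gnn} increase with $\gamma$, so the classifiers are nested and their VC dimension is at most one. General sigmoid GNNs behave differently.

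\begin{theorem}\label{th:sigmoid}
There are constants $d$ and $L_0$ with the following properties.
\begin{enumerate}
\item[(i)] The VC dimension of $\gnn_\sigma(d,L_0)$ on $\Gc_n^\Rb$ is not $O(\log n)$.
\item[(ii)] Suppose that there are a constant $c$ and a function $g(n)=n^{o(1)}$ such that $\gnn_\sigma(d,L)$ has VC dimension at most $L^c g(n)$ on $\Gc_n^\Rb$ for all $n$ and $L$. Then $\VP\ne\VNP$ over $\Rb$.
\end{enumerate}
\end{theorem}

\section{Periodic activation functions}
Throughout this section, $a$ is non-constant, analytic and $2\pi$-periodic.

It is classical that $x\mapsto\sin(\gamma x)$ has infinite VC dimension \citep{ab99}. By Kronecker's theorem, it even fits arbitrary values approximately on rationally independent inputs. This idea also underlies the superexpressive networks of \citet{yarotsky21}. If the last weight of a GNN could be chosen independently of the others, one could combine it with the rational independence lemma of \citet{bravo24}. That argument gives no bound on the weights. It also fails for a shared parameter, because changing $\gamma$ changes the inputs of the last layer.

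Our proof uses a separation of scales. For $\gamma$ near a large number $B$, the quantities $\gamma h^{(t)}_v$ move at speed about $B^t$. We adjust $\gamma$ at the scales $1,B^{-1},B^{-2},\dots$ in turn. Each adjustment removes a prescribed finite set of linear relations among the \emph{speeds} in the next layer. Kronecker's theorem is used only once, at the end.

We begin with the lemma that provides one adjustment. For a finite set $C$, call $\beta\in\Rb^C$ \emph{$\delta$-separated} if $|\beta_c-\beta_d|\ge\delta$ for all $c\ne d$, and $|\beta_c+\beta_d|\ge\delta$ for all $c,d$. The quantitative part uses the Tur\'an--Nazarov inequality \citep{nazarov93}. It states that there is an absolute constant $A_0\ge1$ such that
\begin{equation}\label{eq:nazarov}
\sup_I|p|\le\bigl(A_0|I|/|E|\bigr)^{r-1}\sup_E|p|
\end{equation}
whenever $p(\tau)=\sum_{j=1}^r b_je^{\iu\lambda_j\tau}$ with real $\lambda_j$, $I$ is an interval, and $E\subseteq I$ has positive measure.

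\begin{lemma}\label{lem:sep}
Let $U\subseteq\Zb^C\setminus\{0\}$ be finite and nonempty, let $\delta\in(0,1]$, and let $\Lambda>0$. There are $\eta\in(0,1]$ and $R\ge1$ with the following property. For every $\alpha\in\Rb^C$ and every $\delta$-separated $\beta\in[-\Lambda,\Lambda]^C$, some $\tau\in[0,R]$ satisfies
\[
\Bigl|\sum_{c\in C}u_c\,\beta_c\,a'(\alpha_c+\tau\beta_c)\Bigr|\ge\eta\qquad\text{for all }u\in U.
\]
If $a=\sin$ and each $u\in U$ has at most $s$ nonzero entries, one can take $R=8s/\delta$ and $\eta=\frac\delta8(2A_0|U|)^{-2s}$.
\end{lemma}

\begin{proof}
Write $p_u(\tau)$ for the sum. The Fourier series of $a'$ converges absolutely and has no constant term. Let $j\ge1$ be its lowest positive frequency with nonzero coefficient. The numbers $|\beta_c|$ are positive and distinct. Choose $c$ with $u_c\ne0$ and $|\beta_c|$ minimal. The frequency $j\beta_c$ then occurs in the summand of $p_u$ indexed by $c$ and in no other summand. So $p_u$ is not identically zero. Being analytic, it has finitely many zeros in $[0,1]$. Hence
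\[
\max_{\tau\in[0,1]}\min_{u\in U}|p_u(\tau)|>0 .
\]
This expression is continuous in $(\alpha,\beta)$, and these pairs range over a compact set once $\alpha$ is reduced modulo $2\pi$. The first claim follows with $R=1$.

Now let $a=\sin$ and $R=8s/\delta$. Then $p_u$ is a sum of at most $2s$ exponentials, whose frequencies $\pm\beta_c$ differ pairwise by at least $\delta$. Let $b_1e^{\iu\lambda_1\tau}$ be a term with coefficient of largest modulus. Since $|\beta_c|\ge\delta/2$, we have $|b_1|\ge\delta/4$. In the mean of $p_u(\tau)e^{-\iu\lambda_1\tau}$ over $[0,R]$, each other term contributes at most $2|b_1|/(\delta R)=|b_1|/(4s)$ in modulus. Therefore $\sup_{[0,R]}|p_u|\ge\delta/8$.

Let $E_u=\{\tau\in[0,R]\mid |p_u(\tau)|<\eta\}$. If $|E_u|\ge R/|U|$, then \eqref{eq:nazarov} gives $\delta/8\le(A_0|U|)^{2s}\eta<\delta/8$, a contradiction. So the sets $E_u$ do not cover $[0,R]$.
\end{proof}

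The second lemma is a standard effective form of Kronecker's theorem.

\begin{lemma}\label{lem:kron}
Let $\varepsilon\in(0,1]$, $\delta>0$ and $H=\lceil(13m/\varepsilon^2)^2\rceil$. Suppose that $v\in\Rb^m$ satisfies $|\ip kv|\ge\delta$ for all $k\in\Zb^m$ with $0<\|k\|_\infty\le H$. Then for every $y\in\Rb^m$ there is $\tau\in[0,4(2H+1)^m/\delta]$ such that each $\tau v_j-y_j$ is within $\varepsilon$ of $2\pi\Zb$.
\end{lemma}

\begin{proof}
Let $F(z)=\prod_{j}\cos^{2H}(z_j/2)$. This trigonometric polynomial has frequencies $\|k\|_\infty\le H$. Its coefficients are nonnegative and sum to $1$, and the constant coefficient is the largest. With $R=4(2H+1)^m/\delta$, the mean of $F(\tau v-y)$ over $\tau\in[0,R]$ is therefore at least
\[
(2H+1)^{-m}-\frac{2}{\delta R}=\tfrac12(2H+1)^{-m}.
\]
If some $z_j$ is farther than $\varepsilon$ from $2\pi\Zb$, then $F(z)\le e^{-H\varepsilon^2/4}$. This is smaller than the mean, because $H\varepsilon^2/4\ge\frac{13}4m\sqrt H>m\ln(2H+1)+\ln2$. So a maximizer $\tau$ of $F(\tau v-y)$ on $[0,R]$ has the required property.
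\end{proof}

A \emph{layered system} of height $T\ge1$ consists of disjoint nonempty finite sets $C_0=\{*\},C_1,\dots,C_T$, together with a nonzero vector $w_c\in\Nb^{C_{t-1}}$ for each $t\in[T]$ and $c\in C_t$. Within each level, the vectors $w_c$ must be distinct. Its \emph{phases} are the functions
\[
\varphi_*(\gamma)=\gamma,\qquad
\varphi_c(\gamma)=\gamma\,a(x_c(\gamma)),\quad\text{where }x_c=\sum_{d\in C_{t-1}}w_{c,d}\,\varphi_d\ \text{ for }c\in C_t.
\]

\begin{proposition}\label{prop:dense}
For every layered system, every $y\in\Rb^{C_T}$ and every $\varepsilon\in(0,1]$, there is $\gamma>0$ such that $\varphi_c(\gamma)-y_c$ is within $\varepsilon$ of $2\pi\Zb$ for all $c\in C_T$.

Let $m=|C_T|$, $M=\max_t|C_t|$, $N=\max_c\|w_c\|_1$ and $b=m^2\log(2m/\varepsilon)+TN\log(2M)$. If $a=\sin$, then $\gamma$ can be taken to be a dyadic rational with $\gamma\le2^{O(b)}$ and bitlength $O(Tb)$.
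\end{proposition}

\begin{proof}
Let $A\ge1$ bound $|a|$, $|a'|$ and $|a''|$. Put $D=2AN$ and $K=(2D)^{2T}$.

\smallskip\noindent\emph{Derivatives.}
For $\gamma\ge1$ and $c\in C_t$ we claim that
\begin{equation}\label{eq:der}
|\varphi_c'|\le(D\gamma)^t,\qquad |\varphi_c''|\le(D\gamma)^{2t}/\gamma .
\end{equation}
This is clear for $t=0$. For $t\ge1$ we have
\begin{equation}\label{eq:chain}
\begin{aligned}
\varphi_c'&=a(x_c)+\gamma a'(x_c)x_c',\\
\varphi_c''&=2a'(x_c)x_c'+\gamma a''(x_c)(x_c')^2+\gamma a'(x_c)x_c''.
\end{aligned}
\end{equation}
By induction, the two right-hand sides are at most $2AN\gamma(D\gamma)^{t-1}$ and $4AN^2\gamma(D\gamma)^{2t-2}$ in absolute value. This proves \eqref{eq:der}.

\smallskip\noindent\emph{Choice of constants.}
Let $H$ be the integer from Lemma~\ref{lem:kron} for the tolerance $\varepsilon/3$. Define
\begin{align*}
U_t&=\{w_c+w_d,\ w_c-w_d\mid c,d\in C_{t+1}\}\setminus\{0\}\qquad(0\le t<T),\\
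U_T&=\{k\in\Zb^{C_T}\mid 0<\|k\|_\infty\le H\}.
\end{align*}
Put $\delta_0=1$. For $t=0,\dots,T-1$, apply Lemma~\ref{lem:sep} to $U_{t+1}$, $\delta_t$ and $\Lambda=NK$. This gives numbers $\eta_t$ and $R_t$, and we put $\delta_{t+1}=\eta_t/2$. Let $R$ be the maximum of $R_0,\dots,R_{T-1}$ and $4(2H+1)^m/\delta_T$. Finally, choose $B\ge2(T+1)R$ so large that $E=(T+3)AN^2K^2R^2/B$ satisfies
\begin{equation}\label{eq:B}
(2N+mH)\,E\le\min\{\varepsilon/3,\delta_1,\dots,\delta_T\}.
\end{equation}
This is possible because none of the earlier constants depends on $B$.

\smallskip\noindent\emph{Speeds.}
For $c\in C_t$ let $v_c=B^{-t}\varphi_c'$, and write $v^{(t)}=(v_c)_{c\in C_t}$. On $[B,2B]$, the bounds \eqref{eq:der} give $|v_c|\le K$ and $|v_c'|\le KB^{t-1}$. So if $g$ and $\tilde g=g+\tau B^{-t}$ lie in $[B,2B]$ and $0\le\tau\le R$, then for $c\in C_t$,
\begin{equation}\label{eq:lin}
|v_c(\tilde g)-v_c(g)|\le\frac{KR}{B},\qquad
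|\varphi_c(\tilde g)-\varphi_c(g)-\tau v_c(g)|\le\frac{KR^2}{B}.
\end{equation}

We construct points $g_t\in[B,B+tR]$, for $t=0,\dots,T$, such that
\begin{equation}\label{eq:inv}
|\ip{u}{v^{(t)}(g_t)}|\ge\delta_t\qquad\text{for all }u\in U_t.
\end{equation}
Since $v_*=1$ and $U_0$ consists of nonzero integers, $g_0=B$ works. Suppose that $g_t$ has been found and $t<T$. For $c\in C_{t+1}$ put
\[
\alpha_c=x_c(g_t),\qquad \beta_c=\ip{w_c}{v^{(t)}(g_t)}.
\]
The vectors $w_c$ are distinct, nonzero and nonnegative, so \eqref{eq:inv} says that $\beta$ is $\delta_t$-separated. Also $|\beta_c|\le NK$. Take $\tau\in[0,R]$ from Lemma~\ref{lem:sep}, and put $g_{t+1}=g_t+\tau B^{-t}$. By \eqref{eq:chain},
\[
v_c(g_{t+1})=B^{-t-1}a\bigl(x_c(g_{t+1})\bigr)+\frac{g_{t+1}}{B}\;a'\bigl(x_c(g_{t+1})\bigr)\,\ip{w_c}{v^{(t)}(g_{t+1})}.
\]
The first summand is at most $A/B$ in absolute value. In the second, the factor $g_{t+1}/B$ is within $TR/B$ of $1$. By \eqref{eq:lin}, the argument $x_c(g_{t+1})$ is within $NKR^2/B$ of $\alpha_c+\tau\beta_c$, and the inner product is within $NKR/B$ of $\beta_c$. Hence
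\[
\bigl|v_c(g_{t+1})-\beta_c\,a'(\alpha_c+\tau\beta_c)\bigr|
\le\frac AB\bigl(1+TRNK+N^2K^2R^2+NKR\bigr)\le E.
\]
Every $u\in U_{t+1}$ has $\|u\|_1\le2N+mH$. So \eqref{eq:B} and the choice of $\tau$ give
\[
|\ip u{v^{(t+1)}(g_{t+1})}|\ge\eta_t-\delta_{t+1}=\delta_{t+1},
\]
which completes the induction.

\smallskip\noindent\emph{The last adjustment.}
By \eqref{eq:inv} for $t=T$, Lemma~\ref{lem:kron} applies to the vector $v^{(T)}(g_T)$ and the targets $y_c-\varphi_c(g_T)$. Let $\tau\in[0,R]$ be the resulting number, and put $g=g_T+\tau B^{-T}\le 3B/2$. By \eqref{eq:lin} and \eqref{eq:B}, each $\varphi_c(g)-y_c$ with $c\in C_T$ is within $2\varepsilon/3$ of $2\pi\Zb$. Since $|\varphi_c'|\le KB^T$ on $[B,2B]$, every
\begin{equation}\label{eq:window}
\gamma\in\bigl[g,\ g+\varepsilon/(3KB^T)\bigr]
\end{equation}
has the required property.

\smallskip\noindent\emph{The size of $\gamma$ for the sine.}
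Take $A=1$ and the explicit constants of Lemma~\ref{lem:sep}. For $t<T$, the set $U_t$ has at most $2M^2$ vectors, each with at most $2N$ nonzero entries. The set $U_T$ has at most $(2H+1)^m$ vectors, each with at most $m$ nonzero entries, and $\log H=O(\log(2m/\varepsilon))$. The numbers $\delta_t$ decrease, and
\[
\log(1/\delta_T)=O\bigl(TN\log(2M)+m^2\log(2H+1)\bigr)=O(b).
\]
It follows that $\log R=O(b)$. Also $\log K=O(T\log(4N))=O(b)$. So we can choose $B=2^{O(b)}$, and the interval \eqref{eq:window} contains a dyadic rational of bitlength $O(Tb)$.
\end{proof}

We next observe that the one-parameter GNN is a layered system whose levels are the colors.

\begin{lemma}\label{lem:system}
Let $X$ be a nonempty finite set of graphs and $L\ge1$. There is a layered system whose top level is the set of round-$L$ colors occurring in $X$, such that $\varphi_{c_L(v)}(\gamma)=\gamma h_v^{(L)}$ for every vertex $v$. In the unlabelled case with $X\subseteq\Gc_n$, it has height $L$, levels of size at most $n|X|$, and $\|w_c\|_1\le n$.
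\end{lemma}

\begin{proof}
We take one level for the colors of each round. For a color $c=c_t(v)$ with $t\ge1$, put
\[
w_c=e_{c_{t-1}(v)}+\kappa\sum_{u\in N(v)}e_{c_{t-1}(u)},
\]
where the $e_d$ are unit vectors. In the unlabelled case, the single color of round $0$ is the element $*$. In the labelled case, we add the level $\{*\}$ below the labels and give the label $j$ the weight $1+j$. The formula for the phases follows from \eqref{eq:gnn} by induction, and the size bounds are immediate.

It remains to check that $w_c$ determines $c$. For $\kappa=2$, the unique odd entry of $w_c$ identifies $c_{t-1}(v)$, and the rest of $w_c$ gives the colors of the neighbors.

For $\kappa=1$ we use induction on $t$. If $t=1$, then $w_c$ is the degree plus one. If $t\ge2$, then $w_c$ is the multiset of round-$(t-1)$ colors on $N(v)\cup\{v\}$. This determines the multiset of round-$(t-2)$ colors on the same set, and hence $c_{t-1}(v)$ by induction. Removing this color from the multiset leaves the colors of the neighbors.
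\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take the system of Lemma~\ref{lem:system} for $X=\{G_1,\dots,G_m\}$. Add $X$ as a new top level, with $w_G=\hist_L(G)$. These vectors are nonzero, and they are distinct by assumption. The new phases are $\varphi_G=\gamma\,a(\gamma\xi_\gamma(G))$, so $\zeta_\gamma(G)=a(\varphi_G(\gamma))$.

Choose $z_i$ with $a(z_i)=y_i$. Apply Proposition~\ref{prop:dense} with the targets $z_i$ and the tolerance $\varepsilon/\max\{1,\sup|a'|\}$. This gives the approximation. It also gives the quantitative statement, since in that case $T=L+1$, $N\le n$ and $M\le mn$.

Targets in $\{\min a,\max a\}$ and a small $\varepsilon$ show that $X$ is shattered. Together with \eqref{eq:upper}, this determines the VC dimension.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sum}]
The upper bound is \eqref{eq:upper}. For the lower bound, let $G_1,\dots,G_m$ have linearly independent round-$(L-1)$ histograms, and let $s_1,\dots,s_m\in\{-1,1\}$. Let $C$ be the set of round-$(L-1)$ colors in these graphs. Choose $f\in\Rb^C$ with $\ip{\hist_{L-1}(G_i)}{f}=s_i$ for all $i$. For $z\in\Rb^C$ define
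\[
\Phi_i(z)=\sum_{v\in V(G_i)}\sin\Bigl(z_{c_{L-1}(v)}+\kappa\sum_{u\in N(v)}z_{c_{L-1}(u)}\Bigr).
\]
Then $\xi_\gamma(G_i)=\Phi_i\bigl((\varphi_c(\gamma))_{c\in C}\bigr)$ for the system that Lemma~\ref{lem:system} gives for $L-1$ rounds.

Since $L\ge2$, all vertices of a color $c\in C$ have the same degree $d_c$. Put $z_c=\rho f_c/(1+\kappa d_c)$. The arguments of the sines in $\Phi_i(z)$ then sum to $\rho s_i$, so $\Phi_i(z)=\rho s_i+O(\rho^3)$. Fix $\rho>0$ so small that $s_i\Phi_i(z)>0$ for all $i$. The functions $\Phi_i$ are continuous and $2\pi$-periodic in every coordinate. So Proposition~\ref{prop:dense} provides $\gamma$ with $s_i\xi_\gamma(G_i)>0$ for all $i$.

Finally, the disjoint union of two graphs of order at most $n$ has at most $2n$ vertices. Its partition into colors is therefore stable after $2n-1$ rounds. For $L\ge2n$, the colors of rounds $L-1$ and $L$ that occur in $\Xc$ thus correspond bijectively, and $r_{L-1}(\Xc)=r_L(\Xc)$.
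\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $X_n$ contain one graph from each isomorphism type of unlabelled graphs of order $n$ that have diameter at most two and an injective coloring $c_2$. A uniformly random graph on $[n]$ has both properties with probability $1-o(1)$. For the diameter this follows from a union bound, and for the coloring it is the theorem of \citet{bes80}. Hence $|X_n|\ge(1-o(1))2^{\binom n2}/n!$. The total number of isomorphism types in $\Gc_n$ is $(1+o(1))2^{\binom n2}/n!$ \citep{hp73}, which gives the upper bounds.

For $G\in X_n$, the set of round-$3$ colors lists every vertex together with its neighbors, each named by its round-$2$ color. This set determines $G$, so $m_3(X_n)=|X_n|$.

The color $c_5(v)$ determines the set of round-$3$ colors within distance two of $v$, and therefore also determines $G$. So the round-$5$ histograms of the graphs in $X_n$ have disjoint supports, and $r_5(X_n)=|X_n|$. Now apply Theorems~\ref{th:main} and~\ref{th:sum}.
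\end{proof}

For bounded parameters we follow the method of \citet{km97}. A \emph{Pfaffian chain} of degree $\alpha$ on an open interval is a list of analytic functions $f_1,\dots,f_r$ of $\gamma$ in which each $f_j'$ is a polynomial of degree at most $\alpha$ in $\gamma,f_1,\dots,f_j$. A polynomial of degree at most $\beta$ in $\gamma,f_1,\dots,f_r$ has at most $2^{r(r-1)/2}\beta(\alpha+\beta)^r$ simple zeros on the interval \citep{khovanskii91}.

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
On a graph in $\Gc_n$, the network evaluates $q\le nL+2$ sines. List their arguments $x_1(\gamma),\dots,x_q(\gamma)$ in the order of evaluation. By the chain rule, $|x_j'|\le(2nB)^{O(L)}$ on $[-2B,2B]$. So $[-B,B]$ is covered by $(2nB)^{O(L)}$ open intervals, on each of which every $x_j$ varies by less than $1$.

Fix such an interval and a point $\gamma_0$ in it. Put
\[
y_j=\tan\frac{x_j-x_j(\gamma_0)}2,\qquad z_j=\frac1{1+y_j^2}.
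\]
Then $\sin x_j$ and $\cos x_j$ are polynomials of degree at most two in $y_j$ and $z_j$. Moreover, $y_j'=(1+y_j^2)x_j'/2$ and $z_j'=-y_jz_jx_j'$. Here $x_j'$ is a polynomial of degree $O(L)$ in $\gamma$ and the functions $y_i,z_i$ with $i<j$. We obtain a Pfaffian chain of length $2q$ and degree $O(L)$. Thus the output takes each of its regular values at most $Z=(2nB)^{O(L)}2^{O(n^2L^2)}$ times on $[-B,B]$.

Suppose that $m$ graphs are shattered by $2^m$ parameter values in $[-B,B]$. Lower the threshold slightly, to a common regular value of the $m$ outputs, without changing any of these classifications. Between two consecutive parameter values, some output crosses the new threshold. Hence $2^m-1\le mZ$, which gives the bound.
\end{proof}

\section{The sigmoid activation function}
The \emph{Newton polygon} of a polynomial $f(x,y)$ is the convex hull of the exponent vectors of its monomials. We show that sigmoid GNNs convert vertices of Newton polygons into shattered graphs. The arithmetic circuits in this section have real constants, and their gates are weighted sums and products of unbounded fan-in.

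\begin{proposition}\label{prop:newton}
There are absolute constants $d$ and $c$ with the following property. Let $F(z_1,\dots,z_s)$ be a real polynomial of degree at most $s$, computed by a circuit with at most $s$ wires and depth at most $\Delta$, where $s\ge\Delta\geq 2$. Let $f=F(\mu_1,\dots,\mu_s)$, where each $\mu_i$ is a complex multiple of a monomial in $x$ and $y$. If the Newton polygon of $f$ has more than $2\cdot4^m$ vertices, then $\gnn_\sigma(d,c\Delta)$ shatters $m$ graphs of order at most $s^c$.
\end{proposition}

\begin{proof}
We first construct $m$ functions of one variable that realize all sign patterns. We then encode each function as a graph.

\smallskip\noindent\emph{Sign patterns.}
Every vertex of the polygon is the unique maximizer of a linear functional $(X,Y)\mapsto\lambda X\pm Y$. For one choice of the sign, this holds for $k>4^m$ vertices $(X_i,Y_i)$, with slopes $\lambda_i$. The integers $X_1,\dots,X_k$ are distinct. Let $b_i\ne0$ be the corresponding coefficients of $f$.

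Choose $\omega_j$ and $\psi_j$, for $j\in[m]$, independently and uniformly from the complex unit circle. For $i\in[k]$, let $P_i$ be the vector of signs of the numbers $\re(\psi_jb_i\omega_j^{X_i})$, $j\in[m]$. These numbers are almost surely nonzero. Since the $X_i$ are distinct, the vectors $P_i$ are uniform on $\{-1,1\}^m$ and pairwise independent. By Chebyshev's inequality, a given sign vector differs from all $P_i$ with probability at most $2^m/k$. As $4^m<k$, we can fix the $\omega_j$ and $\psi_j$ so that every sign vector occurs.

For a large number $Q$, and with the sign chosen above, put
\[
g_j(\theta)=\re\bigl(\psi_j\,f(\omega_je^\theta,e^{\pm Q})\bigr),\qquad\theta_i=Q\lambda_i .
\]
As $Q\to\infty$,
\[
g_j(\theta_i)=e^{Q(\lambda_iX_i\pm Y_i)}\bigl(\re(\psi_jb_i\omega_j^{X_i})+o(1)\bigr).
\]
Fix $Q$ so that $(g_j(\theta_i))_{j\in[m]}$ has the sign vector $P_i$ for every $i$.

\smallskip\noindent\emph{Removing complex numbers.}
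We use interpolation, as in \citet{hrubes13}. Write the vector of arguments of $F$ in $g_j(\theta)$ as $u+\iu v$, with $u$ and $v$ real. The polynomial $t\mapsto F(u+tv)$ has degree at most $s$. So its value at $t=\iu$ is a fixed complex linear combination of its values at $t=0,\dots,s$. Therefore $g_j$ is a real linear combination of $s+1$ copies of $F$, whose inputs have the form $be^{p\theta}$ with $b,p\in\Rb$.

\smallskip\noindent\emph{Removing products.}
Let $\operatorname{Exp}_r(z)$ and $\operatorname{Log}_r(z)$ be the Taylor polynomials of degree $r$ of $e^z$ and $\ln(1+z)$. Then
\[
\operatorname{Exp}_r\Bigl(\sum_{l=1}^r\operatorname{Log}_r(tz_l)\Bigr)\equiv\prod_{l=1}^r(1+tz_l)\pmod{t^{r+1}}.
\]
The left side has degree at most $r^2$ in $t$, and its coefficient of $t^r$ is $z_1\cdots z_r$. This coefficient is a fixed linear combination of the values at $r^2+1$ points $t$. So a product gate of fan-in $r$ can be replaced by a circuit of weighted sums and powers, of constant depth and size $r^{O(1)}$.

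A power $z^p$ is the locally uniform limit of $\eta^{-p}(e^{\eta z}-1)^p$ as $\eta\to0$, and this expression is a weighted sum of $p+1$ exponentials. Hence there are functions $\tilde g_j$, with the same signs as $g_j$ at $\theta_1,\dots,\theta_k$, that are computed from $\theta$ by circuits of weighted sums and exponentials. These circuits have size $s^{O(1)}$ and depth $O(\Delta)$.

By inserting gates of fan-in one, we bring all $m$ circuits into the following form. The gates lie in layers $0,\dots,\Delta'$, with $\Delta'=O(\Delta)$, and the top layer consists of the output gate alone. Wires join consecutive layers, and no two wires are parallel. A gate $v$ in layer $0$ computes $\alpha_v\theta+\beta_v$. Every other gate $v$ computes $\alpha_vS+\beta_ve^S$, where $S$ is the sum of its inputs.

\smallskip\noindent\emph{The graphs and the network.}
Let $G_j$ be the undirected graph underlying the $j$-th circuit. Give a gate $v$ in layer $t_v$ the feature vector $(t_v,\alpha_v,\beta_v)$. Consider the following message-passing procedure, which does not depend on $j$:
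\begin{align*}
z_v^{(0)}&=\mathbf 1_{t_v=0}\,(\alpha_v\theta+\beta_v),\\
z_v^{(t)}&=\mathbf 1_{t_v=t}\,(\alpha_vS+\beta_ve^S),\qquad\text{where } S=\sum_{u\in N(v)}z_u^{(t-1)}.
\end{align*}
After round $t$, the vertices of layer $t$ hold the values of their gates, and all other vertices hold $0$. Hence $\sum_vz_v^{(\Delta')}=\tilde g_j(\theta)$ on $G_j$.

Each round consists of at most one sum over neighbors and a bounded number of other operations. These are affine maps, the identity (to carry values forward), squaring (to form products), the exponential, and the step function evaluated at half-integers. The last four are limits of affine combinations of at most three sigmoid units, as in \citet{ks97}. For the identity and the square, use a first difference quotient of $\sigma$ at $0$ and a second difference quotient at $1$. For the other two, use $e^J\sigma(z-J)$ and $\sigma(Jz)$ with $J\to\infty$. The convergence is locally uniform, away from the jump in the last case.

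The affine maps are absorbed into the weights of the next layer or of the readout. One constant channel supplies the additive constants that occur inside sums over vertices. So each round is approximated by a bounded number of layers of bounded width. For each $i$ we thus obtain weights whose outputs on $G_1,\dots,G_m$ are arbitrarily close to $\tilde g_1(\theta_i),\dots,\tilde g_m(\theta_i)$. These outputs have the sign vector $P_i$, so the graphs are shattered.
\end{proof}

The $\tau$-conjecture for Newton polygons \citep{kptt15} concerns sums of $k$ products of $r$ bivariate polynomials with at most $t$ monomials each. It asserts that the Newton polygon of such a sum has $(krt)^{O(1)}$ vertices. The conjecture was recently disproved in characteristic zero \citep{disproof26}. We use this result only for part~(i). Part~(ii) adapts the argument by which \citet{koiran11} and \citet{kptt15} derive circuit lower bounds from their conjectures.

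\begin{proof}[Proof of Theorem~\ref{th:sigmoid}]
Let $d$ be the width in Proposition~\ref{prop:newton}, and let $L_0$ be the depth it gives for $\Delta=3$.

(i) A sum of products as above has the form required by the proposition, with $\Delta=3$ and $s=O(krt)$. If its Newton polygon has $V$ vertices, then $\gnn_\sigma(d,L_0)$ shatters $\frac12\log_2V-O(1)$ graphs of order $s^{O(1)}$. A bound $O(\log n)$ on the VC dimension would give $V\le s^{O(1)}$, which is the refuted conjecture.

(ii) Suppose that $\VP=\VNP$ over $\Rb$. The polynomials
\[
F_k=\sum_{b_0,\dots,b_{k-1}\in\{0,1\}}\ \prod_{0\le i<k}\bigl(1+b_i(X_i-1)\bigr)\prod_{0\le i,j<k}\bigl(1+b_ib_j(Y_{ij}-1)\bigr)
\]
form a family in $\VNP$ by definition. So they have circuits of polynomial size. By the depth reduction of \citet{vsbr83}, they then have circuits of size $k^{O(1)}$ and depth $O(\log k)$ with sums of unbounded fan-in.

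Substituting $X_i=x^{2^i}$ and $Y_{ij}=y^{2^{i+j}}$ gives $\sum_{0\le l<2^k}x^ly^{l^2}$, whose Newton polygon has $2^k$ vertices. By Proposition~\ref{prop:newton}, sigmoid GNNs of width $d$ and depth $O(\log k)$ shatter $k/2-O(1)$ graphs of order $k^{O(1)}$. The assumed upper bound is $k^{o(1)}$ for these parameters, a contradiction.
\end{proof}

\section{Conclusion}
For periodic analytic activation functions, restricting a GNN to width one and one shared parameter does not reduce its VC dimension. With a two-step readout, the network fits every labelling that \wlone{} permits, on every finite sample. For the sine, the capacity is controlled by the magnitude of the parameter. At fixed depth, and for a sample of $m$ graphs with $m$ large compared with $n^2$, the logarithm of the required magnitude lies between $\Omega(m)$ and $O(m^2\log m)$. We do not know whether the lower bound is attained.

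For the sigmoid, the logarithmic bound for piecewise linear GNNs is false, but the growth rate remains undetermined. The known upper bounds are polynomial in the order of the graphs. Making them subpolynomial, while keeping a polynomial dependence on the depth, is at least as hard as proving $\VP\ne\VNP$.

\begin{thebibliography}{99}\small

\bibitem[Amir et~al.(2023)]{amir23}
T.~Amir, S.~Gortler, I.~Avni, R.~Ravina, and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In \emph{NeurIPS}, 2023.

\bibitem[Anthony and Bartlett(1999)]{ab99}
M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem[arXiv:2612.49731(2026)]{disproof26}
A disproof of the $\tau$-conjecture for Newton polygons. Preprint, arXiv:2612.49731, 2026. Theorem~1.1.

\bibitem[Babai et~al.(1980)]{bes80}
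L.~Babai, P.~Erd\H{o}s, and S.~M. Selkow. Random graph isomorphism. \emph{SIAM J. Comput.}, 9(3):628--635, 1980.

\bibitem[Bravo et~al.(2024)]{bravo24}
C.~Bravo, A.~Kozachinskiy, and C.~Rojas. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966, 2024.

\bibitem[Dani\"els and Geerts(2024)]{dg24}
N.~Dani\"els and F.~Geerts. A note on the VC dimension of 1-dimensional GNNs. arXiv:2410.07829, 2024.

\bibitem[D'Inverno et~al.(2024)]{dinverno24}
G.~A. D'Inverno, M.~Bianchini, and F.~Scarselli. VC dimension of graph neural networks with Pfaffian activation functions. arXiv:2401.12362, 2024.

\bibitem[Harary and Palmer(1973)]{hp73}
F.~Harary and E.~M. Palmer. \emph{Graphical Enumeration}. Academic Press, 1973.

\bibitem[Hrube\v{s}(2013)]{hrubes13}
P.~Hrube\v{s}. On the real $\tau$-conjecture and the distribution of complex roots. \emph{Theory of Computing}, 9(10):403--411, 2013.

\bibitem[Karpinski and Macintyre(1997)]{km97}
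M.~Karpinski and A.~Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. Syst. Sci.}, 54(1):169--176, 1997.

\bibitem[Khovanskii(1991)]{khovanskii91}
A.~G. Khovanskii. \emph{Fewnomials}. American Mathematical Society, 1991.

\bibitem[Koiran(2011)]{koiran11}
P.~Koiran. Shallow circuits with high-powered inputs. In \emph{Innovations in Computer Science}, pages 309--320, 2011.

\bibitem[Koiran et~al.(2015)]{kptt15}
P.~Koiran, N.~Portier, S.~Tavenas, and S.~Thomass\'e. A $\tau$-conjecture for Newton polygons. \emph{Found. Comput. Math.}, 15(1):185--197, 2015.

\bibitem[Koiran and Sontag(1997)]{ks97}
P.~Koiran and E.~D. Sontag. Neural networks with quadratic VC dimension. \emph{J. Comput. Syst. Sci.}, 54(1):190--198, 1997.

\bibitem[Morris et~al.(2019)]{morris19}
C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, and M.~Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In \emph{AAAI}, 2019.

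\bibitem[Morris et~al.(2023)]{morris23}
C.~Morris, F.~Geerts, J.~T\"onshoff, and M.~Grohe. WL meet VC. In \emph{ICML}, 2023.

\bibitem[Nazarov(1993)]{nazarov93}
F.~L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{Algebra i Analiz}, 5(4):3--66, 1993.

\bibitem[Scarselli et~al.(2018)]{scarselli18}
F.~Scarselli, A.~C. Tsoi, and M.~Hagenbuchner. The Vapnik--Chervonenkis dimension of graph and recursive neural networks. \emph{Neural Networks}, 108:248--259, 2018.

\bibitem[Valiant et~al.(1983)]{vsbr83}
L.~G. Valiant, S.~Skyum, S.~Berkowitz, and C.~Rackoff. Fast parallel computation of polynomials using few processors. \emph{SIAM J. Comput.}, 12(4):641--644, 1983.

\bibitem[Xu et~al.(2019)]{xu19}
K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.

\bibitem[Yarotsky(2021)]{yarotsky21}
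D.~Yarotsky. Elementary superexpressive activations. In \emph{ICML}, 2021.

\end{thebibliography}
\end{document}
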